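# How many quantiles does the integrated likelihood need in Bayesian quantile regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Chen and He (2015) justify their linearly interpolated density method by showing that, at a fixed sample size, its posterior approaches a target posterior as the number $m$ of quantiles grows. The target integrates out the unknown coefficient curve separately for each observation, so it is itself an approximation to the Bayes posterior. We find the exact order of $m$ at which this approximation becomes valid for a family of priors. The setting has equally spaced levels, bounded random covariates, known tails, a truncated $(q-1)$-fold integrated Brownian motion prior with $q\ge5$, and data drawn from the Bayesian model. As $m$ and the sample size $n$ tend to infinity, the two posteriors of a fixed set of central quantiles merge in expected total variation if and only if $m\gg n^{1/(2q-1)}$. The joint posteriors of all $m$ quantiles merge if and only if $m\gg n^{(4q-1)/\{4(q-1)(2q-1)\}}$. Below either threshold the corresponding distance tends to one, and no better approximation of the target can remove the error. A spline interpolated density, which needs no integration, attains both thresholds.

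## 1. Introduction

Suppose that the conditional quantiles of a response $y$ given $x\in\mathbb R^p$ satisfy
$$
Q_y(\tau|x)=x^T\beta(\tau),\qquad 0<\tau<1. \tag{1.1}
$$
The curve $\beta$ determines the conditional density $f(y|x)$. A prior $\Pi$ on $\beta$ therefore gives a Bayesian analysis of all quantiles at once, as in Tokdar and Kadane [12]. For computation it is convenient to keep only $B_m=(\beta(\tau_1),\ldots,\beta(\tau_m))$. Let $\pi_m$ be its prior, and let $(X,Y)$ collect the observations $(x_i,y_i)$, $i\le n$. The Bayes posterior is
$$
\Pi(B_m|X,Y)\propto\pi_m(B_m)\,E_\Pi\Big[\prod_{i=1}^n f(y_i|x_i)\,\Big|\,B_m\Big]. \tag{1.2}
$$

Feng, Chen and He [4] proposed the linearly interpolated density (LID) method for inference on $B_m$. Drawing on the integrated likelihoods of Berger, Liseo and Wolpert [1], they took as its target
$$
p(B_m|X,Y)\propto\pi_m(B_m)\prod_{i=1}^nE_\Pi\big[f(y_i|x_i)\,\big|\,x_i^TB_m\big], \tag{1.3}
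$$
with $\Pi$ induced by a Gaussian process for $\beta''$. Their Theorem 3.2 states that the LID posterior and (1.3) merge in total variation as $m\to\infty$ with $n$ fixed. A corollary gives the same conclusion for the quantiles of interest.

One would like to improve this result by letting $n$ grow while keeping $m$ small, if necessary with a better interpolation. However, (1.3) gives every observation its own copy of the nuisance parameter, whereas in (1.2) all observations share one curve. Even a perfect approximation of the target is thus justified only when (1.3) is close to (1.2).

Several earlier results bear on this question. Hjort and Walker [7] studied the linear interpolation likelihood without covariates, allowing the number of quantiles to grow with $n$. Kaipio and Somersalo [9] treated the discarded part of an unknown function as correlated noise in Gaussian inverse problems, and we use the same marginalization in our limiting Gaussian problem. Stuart and Teckentrup [11] bounded posterior errors by the error of a Gaussian process surrogate. Bounds of this type give sufficient conditions. To our knowledge, no necessary growth rate of $m$ has been established for (1.3).

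We construct a family of priors of the type considered in [4] for which the necessary and sufficient rates can be determined. The priors have known tails and a smoothness index $q\ge5$, and errors are averaged over the Bayesian model. There are two thresholds. The first concerns a fixed set of quantiles, and below it equal-tailed credible intervals have vanishing coverage. The second concerns the joint posterior. It lies strictly between the classical resolutions for nonparametric estimation and for nonparametric testing.

Section 2 describes the priors and a spline substitute for (1.3). Section 3 states the results, Section 4 compares the thresholds with familiar ones, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Methodology

### 2.1. The prior

Fix an integer $q\ge5$ and an interval $J=[\tau_*,1-\tau_*]$, where $0<\tau_*<1/2$. Let $\mu$ be the law of a process $Z$ with $p$ independent coordinates. Each coordinate is a $(q-1)$-fold integrated Brownian motion on $J$, conditioned to vanish with its first $q-1$ derivatives at both ends, and is zero outside $J$. The Cameron–Martin space of $\mu$ is
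$$
\mathcal H=H_0^q(J;\mathbb R^p),\qquad \|h\|_{\mathcal H}=\|h^{(q)}\|,
$$
where $\|\cdot\|$ is the norm of $L^2(J)$. We write $\|h\|_\infty$ for the supremum of the Euclidean norm of $h$.

Let $\mathcal O$ be the set of $C^2$ functions that vanish outside $J$ and satisfy $\|Z''\|_\infty<\rho$. For a fixed curve $\beta_*$, the prior is
$$
\beta=\beta_*+Z,\qquad Z\sim\Pi=\mu(\,\cdot\,|\,\mathcal O). \tag{2.1}
$$
Thus $\beta''$ is a Gaussian process, truncated to prevent crossing. Denote the conditional density corresponding to $\beta_*+Z$ by $f_Z$.

### 2.2. Spline interpolated density

Let $\tau_j=j/(m+1)$. Among the functions in $\mathcal H$ that agree with $Z$ at these levels, let $S$ have the smallest norm. It is a spline of degree $2q-1$ and equals $E_\mu(Z|B_m)$; see Kimeldorf and Wahba [10]. Since $S$ and $B_m$ determine each other, we identify them.

Interpolating by $\beta_*+S$ gives the posterior
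$$
\tilde p(B_m|X,Y)\propto e^{-\|S\|_{\mathcal H}^2/2}\,1\{S\in\mathcal O\}\prod_{i=1}^nf_S(y_i|x_i). \tag{2.2}
$$
Each factor is evaluated by solving one monotone equation $x_i^T(\beta_*+S)(\tau)=y_i$.

## 3. Theoretical properties

All results use the following assumption.

**Assumption 3.1.**

(i) Given $\beta$, the observations are i.i.d. and satisfy (1.1). The law of $x$ does not depend on $\beta$ and has compact support $\mathcal X$. The first coordinate of $x$ is 1, and $E(xx^T)$ is nonsingular.

(ii) The curve $\beta$ is drawn from (2.1), with $q\ge5$. The center $\beta_*$ is $C^3$ on $(0,1)$, with $x^T\beta_*'>0$ for $x\in\mathcal X$. The radius $\rho>0$ is small enough that $x^T(\beta_*+Z)'$ is bounded away from zero on $\mathcal X\times J$, uniformly in $Z\in\mathcal O$.

(iii) The quantiles of interest are $\eta=(\beta(\sigma_1),\ldots,\beta(\sigma_L))$, for fixed distinct levels in the interior of $J$. We have $m=m_n\to\infty$, and each grid $\{j/(m+1)\}$ contains $\tau_*$, $1/2$ and $\sigma_1,\ldots,\sigma_L$.

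For example, $\beta_*$ may describe a normal linear model. The densities $f_Z$ then satisfy Assumption 3.1 of [4] with common constants, because they and their derivatives are uniformly bounded and their tails are normal.

Expectations below are over both $\beta$ and the data. Define
$$
m_1=n^{1/(2q-1)},\qquad m_2=n^{(4q-1)/\{4(q-1)(2q-1)\}}.
$$

### 3.1. Quantiles of interest

**Theorem 3.1.** *Under Assumption 3.1,*
$$
E\|p(\eta|X,Y)-\Pi(\eta|X,Y)\|_{\rm TV}
$$
*tends to 0 if and only if $m/m_1\to\infty$, and tends to 1 if and only if $m/m_1\to0$. In the latter case, the equal-tailed credible interval from (1.3) for any coordinate of $\eta$, at any fixed level in $(0,1)$, has coverage probability tending to 0.*

The proof is in Appendix A.4. The target behaves like a spline fit to data that also contain the residual $Z-S$. This biases each quantile by an amount of order $m^{1/2-q}$, while the posterior standard deviation is of order $n^{-1/2}$.

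### 3.2. Joint distribution

The full vector $B_m$, which is the subject of Theorem 3.2 of [4], requires more levels.

**Theorem 3.2.** *Under Assumption 3.1,*
$$
E\|p(B_m|X,Y)-\Pi(B_m|X,Y)\|_{\rm TV}
$$
*tends to 0 if and only if $m/m_2\to\infty$, and tends to 1 if and only if $m/m_2\to0$.*

The proof is in Appendix A.5. Informally, the Bayes posterior estimates $Z-S$ from the data and corrects for it, and the target does not. The data resolve about $k=n^{1/(2q-2)}$ directions. For $m\ge k$, the correction in a typical such direction is about $nm^{1-2q}k$ posterior standard deviations. The squares of these corrections add up to $n^2m^{2-4q}k^3$, which equals one at $m=m_2$.

The triangle inequality now limits every refinement of the approximation theorem in [4].

**Corollary 3.1.** *Under Assumption 3.1, let $\hat p$ be any data-dependent distribution for $B_m$ with $E\|\hat p-p(B_m|X,Y)\|_{\rm TV}\to0$. If $m=o(m_2)$, then $E\|\hat p-\Pi(B_m|X,Y)\|_{\rm TV}\to1$.*

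The limit can be reached without evaluating an integrated likelihood.

**Theorem 3.3.** *Under Assumption 3.1, Theorems 3.1 and 3.2 also hold with $\tilde p$ in place of $p$. Moreover, if $m_1/m$ is bounded, then $E\|\tilde p(B_m|X,Y)-p(B_m|X,Y)\|_{\rm TV}\to0$.*

## 4. Comparison with other thresholds

On the random part of the model, the densities have smoothness $\alpha=q-3/2$ when $\beta_*$ is smooth. Table 1 places our thresholds among the usual resolutions for this smoothness. The rows are strictly increasing for every $q\ge5$.

**Table 1.** Exponents of $n$.

| Resolution | Exponent | $q=5$ |
|---|---|---|
| Posterior of $\eta$ (Theorem 3.1) | $1/(2\alpha+2)$ | $1/9$ |
| Density estimation [6] | $1/(2\alpha+1)$ | $1/8$ |
| Posterior of $B_m$ (Theorem 3.2) | $(4\alpha+5)/\{(2\alpha+1)(4\alpha+4)\}$ | $19/144$ |
| Goodness-of-fit testing [8] | $2/(4\alpha+1)$ | $2/15$ |
| Interpolation error of order $n^{-1/2}$ in the density | $1/(2\alpha)$ | $1/7$ |

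A grid chosen at the density estimation rate gives the correct posterior for a fixed set of quantiles. Its joint posterior is nevertheless asymptotically singular to the Bayes posterior. In the other direction, bounding the error one observation at a time, as in Lemma A.3 below, leads at best to the last row and misses the threshold by a power of $n$.

## 5. Conclusion

For the priors (2.1), the target of [4] is a valid substitute for the joint Bayes posterior exactly when $m\gg m_2$. It is valid for fixed central quantiles exactly when $m\gg m_1$. Spline interpolation attains both rates.

These are asymptotic statements averaged over the prior, and they do not prescribe $m$ for a particular sample. They concern the error of the target, and we make no claim about the additional error of linear interpolation as $n$ grows. The condition $q\ge5$ controls the nonlinear terms in the likelihood. Rougher priors, including a Brownian $\beta''$, and unknown tails are not covered.

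## Appendix: Technical details

We treat $p$ and $\tilde p$ together. Write
$$
\delta=\frac1{m+1},\qquad \alpha=q-\frac32\ge\frac72,\qquad k=n^{1/(2q-2)},\qquad \ell=\min(k,m).
$$
Let $Z_0$ generate the data. We work on the event
$$
\|Z_0''\|_\infty\le\rho-4\kappa,\qquad \|Z_0'''\|_\infty\le1/\kappa,
$$
whose probability tends to 1 as $\kappa\downarrow0$. Constants in $\lesssim$ and $\asymp$ may depend on $\kappa$ and on the model. We write $V_n\asymp_Pc_n$ if $V_n/c_n$ and its reciprocal are $O_P(1)$.

A centered Gaussian measure on a separable Banach space is log-concave [2] and gives positive mass to every ball about the origin. In particular $\Pi\le C\mu$, so events of small $\mu$-probability have small $\Pi$-probability.

### A.1. Spline estimates

A grid of width $\delta$ is a partition of $J$ with cell lengths in $[\delta,2\delta]$. For $1\ll j\le m$, the quantile grid has a subgrid of width $\asymp1/j$.

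For a given grid, let $\mathcal R$ be the subspace of $\mathcal H$ that vanishes on it, and let $\mathcal S$ be the orthogonal complement. Integration by parts shows that the elements of $\mathcal S$ are piecewise polynomials of degree at most $2q-1$. It also shows that $\mathcal S$ contains every $C^{2q-2}$ spline of this degree in $\mathcal H$ with knots in the grid.

Under $\mu$, we have $Z=S+R$ with $S$ and $R$ independent. Here $S$ has the standard normal law on $\mathcal S$, and $R$ is centered Gaussian with Cameron–Martin space $\mathcal R$. On the quantile grid we denote the law of $S$ by $\mu_m$ and write $Z_0=S_0+R_0$.

**Lemma A.1.** *On a grid of small width $\delta$ the following hold.*

*(a) For $r\in\mathcal R$ and $j<q$, $\|r^{(j)}\|\lesssim\delta^{q-j}\|r\|_{\mathcal H}$. Also $\|r\|\lesssim\delta\|r'\|$.*

*(b) For $s\in\mathcal S$ and $j\le3$, we have $\|s^{(j)}\|_\infty\lesssim\delta^{-1/2}\|s^{(j)}\|$ and $\|s^{(j+1)}\|\lesssim\delta^{-1}\|s^{(j)}\|$. The latter also holds in the supremum norm. Moreover, $\|s\|\lesssim\max_{\rm grid}|s|$.*

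*(c) $E_\mu\|R'\|^2\lesssim\delta^{2\alpha}$. For $j\le3$, each moment of $\|R^{(j)}\|_\infty/\delta^{\alpha+1-j-1/20}$ is bounded.*

**Proof.** By Rolle's theorem, each coordinate of $r^{(j)}$, $j<q$, has a zero in every block of $q$ consecutive cells. Integrating from these zeros gives (a), as well as $\|r^{(j)}\|_\infty\lesssim\delta^{q-j-1/2}\|r\|_{\mathcal H}$.

The first bounds in (b) are norm equivalences for polynomials on each cell. For the last, interpolate $s$ by a sum $\bar s$ of disjoint smooth bumps of width $\delta$. Then $\|\bar s\|+\delta^q\|\bar s\|_{\mathcal H}\lesssim\max_{\rm grid}|s|$. Apply (a) to $\bar s-s$, which is the projection of $\bar s$ on $\mathcal R$.

The supremum bound above gives $E_\mu|R^{(j)}(\tau)|^2\lesssim\delta^{2(\alpha+1-j)}$ for $j<q$. This proves the first part of (c). For $\nu\ge1$, working cell by cell,
$$
\|R^{(j)}\|_\infty^\nu\lesssim\delta^{-1}\int|R^{(j)}|^\nu+\delta^{\nu-1}\int|R^{(j+1)}|^\nu .
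$$
For $j\le3$ the expectation is $O(\delta^{\nu(\alpha+1-j)-1})$. Take $\nu\ge20$. ∎

### A.2. The integrated likelihood

Outside $I_x=[x^T\beta_*(\tau_*),x^T\beta_*(1-\tau_*)]$, the density $f_Z(\cdot|x)$ does not depend on $Z\in\mathcal O$. On $I_x$ it lies between two positive constants. Put $H=x^Th$ and $Q=x^T(\beta_*+Z+th)$. Differentiating $f=1/Q'\circ Q^{-1}$ gives
$$
\partial_t\log f_{Z+th}=-\Big(\frac H{Q'}\Big)',\qquad
\partial_t^2\log f_{Z+th}=\Big(\frac{HH'}{Q'^2}\Big)'+\frac H{Q'}\Big(\frac H{Q'}\Big)'',
$$
with the right sides evaluated at $Q^{-1}(y)$. Along segments in $\mathcal O$, therefore,
$$
|\partial_t\log f|\lesssim\|h'\|_\infty,\qquad
|\partial_t^2\log f|\lesssim|h||h''|+|h'|^2+|h|^2(1+|Z'''+th'''|). \tag{A.1}
$$

Both (1.3) and (2.2) are proportional to
$$
\omega(S)\prod_ig_S(y_i|x_i)\,\mu_m(dS). \tag{A.2}
$$
For (2.2), $\omega=1_{\mathcal O}$ and $g_S=f_S$. For (1.3), $\omega(S)=\mu(\mathcal O|S)$. To describe $g_S$ in this case, put $e=x/|x|$, $z=e^TS$ and $r=e^TR$. The density $f_Z(\cdot|x)$ depends only on $e^TZ$, which under $\mu$ is independent of the remaining component $Z_\perp$. Hence
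$$
g_S(y|x)=\frac{E[f_{(z+r)e}(y|x)\chi(z+r)]}{E\chi(z+r)},\qquad
\chi(z)=\Pr(ze+Z_\perp\in\mathcal O). \tag{A.3}
$$
By rotation invariance, $\chi$ does not depend on $x$.

In both cases, whenever $\omega(S)>0$, the density $g_S(\cdot|x)$ has quantiles $x^T(\beta_*+S)(\tau_j)$. It has the common tails and lies between two positive constants on $I_x$.

**Lemma A.2.** *For each $\nu>0$, uniformly over $S,\bar S\in\mathcal S$ with $\|S''\|_\infty,\|\bar S''\|_\infty\le\rho-3\kappa$,*
$$
\omega(S)=1-O(\delta^\nu),\qquad \|\log(g_S/f_S)\|_\infty\lesssim\delta^{2\alpha-11/10},
$$
$$
\|\log(g_S/g_{\bar S})\|_\infty\lesssim\|(S-\bar S)''\|_\infty+\delta^\nu .
$$

**Proof.** For (2.2), use (A.1). For (1.3), Lemma A.1(c) gives $\mu(\|R''\|_\infty>\kappa)=O(\delta^\nu)$, which proves the first claim.

The function $\chi$ is log-concave because $\mathcal O$ is convex. On $\{\|z''\|_\infty\le\rho-\kappa\}$ it lies between $\Pr(\|Z_\perp''\|_\infty<\kappa)>0$ and 1. A bounded concave function on a ball is Lipschitz on a smaller ball. So $\log\chi$ is Lipschitz on $\{\|z''\|_\infty\le\rho-2\kappa\}$.

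Restricting both expectations in (A.3) to $\{\|r''\|_\infty\le\kappa\}$ changes $g_S$ on $I_x$ by $O(\delta^\nu)$. The restricted ratio is Lipschitz in $S$, which proves the third claim.

On this event $\chi(z+r)/\chi(z)=1+O(\|r''\|_\infty)$. Expand $f_{(z+r)e}$ about $r=0$. The linear term is $O(\|r'\|_\infty)$ and has unweighted mean zero on the event, by symmetry. Since $\|S'''\|_\infty\lesssim m$, (A.1) bounds $|g_S-f_S|$ by a constant times
$$
E\big[\|r'\|_\infty\|r''\|_\infty+\|r\|_\infty^2(m+\|r'''\|_\infty)\big]+\delta^\nu .
$$
Lemma A.1(c) gives the second claim. ∎

**Lemma A.3.** *If $m+1\ge n^{3/20}$, the expected total variation distance between (A.2) and $\Pi(B_m|X,Y)$ tends to 0.*

**Proof.** By (A.1) and Lemmas A.1 and A.2,
$$
\|\log(g_{S_0}/f_{Z_0})\|_\infty=O_P(\delta^{\alpha-1/20})=o_P(n^{-1/2}).
$$
The corresponding laws of $n$ observations therefore merge in Hellinger distance.

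The prior in (1.3) is $\pi_m$. The prior in (2.2) merges with $\pi_m$, because $\|R''\|_\infty\to0$ in probability and $\mu(\partial\mathcal O)=0$. The last fact holds since $t\mapsto\mu(\|Z''\|_\infty<t)$ is positive and log-concave, hence continuous, on $(0,\infty)$.

Thus the true joint law of $(S,X,Y)$ merges with the joint law underlying (A.2). The expected distance between the conditional laws given $(X,Y)$ is at most twice the distance between the joint laws. ∎

### A.3. Gaussian approximation

Let $U_i$ solve $x_i^T(\beta_*+Z_0)(U_i)=y_i$. Given $Z_0$, the $U_i$ are uniform and independent of the $x_i$. For $h\in H^1_0(J;\mathbb R^p)$, extended by zero, define
$$
w(x,\tau)=\frac1{x^T(\beta_*+Z_0)'(\tau)},\qquad Ah=-\partial_\tau(w\,x^Th),\qquad
\xi(\phi)=n^{-1/2}\sum_i\phi(x_i,U_i).
$$
The operator $A$ gives the scores of model (1.1), as in Chen, Lin, Wang and Ying [3]. Write $\|\cdot\|_0$ and $\langle\cdot,\cdot\rangle_0$ for the $L^2$ norm and inner product under the law of $(x,U)$. Each $Ah$ has mean zero. Since $w$, $1/w$ and $w'$ are bounded on $\mathcal X\times J$, Poincaré's inequality and the nonsingularity of $E(xx^T)$ give $\|Ah\|_0\asymp\|h'\|$.

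On $\mathcal S$, put $\|s\|_n^2=n\|As\|_0^2+\|s\|_{\mathcal H}^2$. For any $\|\cdot\|_n$-orthonormal basis $(e_j)$ of $\mathcal S$,
$$
\|s''\|\lesssim\ell n^{-1/2}\|s\|_n,\qquad \sum_j\|e_j''\|^2\lesssim k^3/n. \tag{A.4}
$$
Indeed, the Fourier coefficients of $s$ on $J$ satisfy $\sum_\nu(n\nu^2+\nu^{2q})|\hat s_\nu|^2\lesssim\|s\|_n^2$. This gives the first bound with $k$ in place of $\ell$, and Lemma A.1(b) gives it with $m$. By Bessel's inequality, the sum in (A.4) is at most a constant times $\sum_{\nu\ge1}\nu^4/(n\nu^2+\nu^{2q})\lesssim k^3/n$.

Let $Ph$ minimize $n\|A(s-h)\|_0^2+\|s\|_{\mathcal H}^2$ over $s\in\mathcal S$. For $h=Z_0$, the interpolant on a subgrid of width $\asymp1/\ell$ gives this criterion the value $O_P(n\ell^{-2\alpha}+\ell)$. As $\ell\le k$,
$$
\|(Z_0-PZ_0)'\|=O_P(\ell^{-\alpha}). \tag{A.5}
$$

Define a Gaussian law on $\mathcal S$ by
$$
\mathcal G_m(dS)\propto\exp\Big\{\sqrt n\,\xi(Ah)-\frac n2\|Ah\|_0^2\Big\}\mu_m(dS),\qquad h=S-Z_0 .
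$$
Its covariance is the identity for $\|\cdot\|_n$. Its mean is $PZ_0+\sqrt n\sum_j\xi(Ae_j)e_j$.

The next lemma is a normal approximation in growing dimension, in the spirit of Ghosal [5]. Its localization step follows the testing method of [6].

**Lemma A.4.** *Suppose $m\to\infty$ and $m+1\le2n^{3/20}$. There is a deterministic $r_n=o(1+n\delta^{2q-1})$ such that the posterior (A.2) gives every Borel set $\mathcal E$ mass at most*
$$
e^{r_n}\mathcal G_m(\mathcal E)+o_P(1),
$$
*uniformly in $\mathcal E$. In particular, it merges with $\mathcal G_m$ in total variation if $n\delta^{2q-1}=O(1)$.*

**Proof.** Set $\varepsilon=m^{1/10}\max(\delta^\alpha,\sqrt{m/n})$. Since $\alpha\ge7/2$,
$$
m^{5/2}\varepsilon\to0,\qquad m\log m=o(n\varepsilon^2),
$$
$$
nm\varepsilon^3\lesssim n\delta^{3\alpha-13/10}+m^{14/5}n^{-1/2}=o(1+n\delta^{2q-1}). \tag{A.6}
$$
Write $s=S-S_0$, $h=s-R_0$ and $u=\varepsilon+\|s'\|$. For a fixed $K\ge1$, let
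$$
\mathcal B=\{S:\max_j|s(\tau_j)|\le K\varepsilon\}.
$$
This set contains $\{\|s'\|\le\varepsilon\}$.

*Step 1: expansion on $\mathcal B$.* With probability tending to 1, $\|R_0^{(j)}\|_\infty\le m^{j-1}\varepsilon$ for $j\le3$. On $\mathcal B$, Lemma A.1(b) gives $\|s''\|_\infty\lesssim m^{5/2}\varepsilon\to0$, so Lemma A.2 applies. It also gives $mu\lesssim m^2\varepsilon\to0$ and
$$
\|h\|_\infty+\|h'\|\lesssim u,\quad \|h'\|_\infty\lesssim\sqrt m\,u,\quad \|h''\|\lesssim mu,\quad \|h'''\|\lesssim m^2u .
$$
Let $L_S=\log(g_S/f_{Z_0})=Ah+\Delta_S$. At each point of the segment from $Z_0$ to $S$, the level $Q^{-1}(y)$ in (A.1) has a bounded density under $f_{Z_0}$. Taylor's formula and Lemma A.2 therefore yield
$$
\|\Delta_S\|_0\lesssim mu^2,\qquad \|L_S\|_\infty+\|\Delta_S\|_\infty\lesssim\sqrt m\,u .
$$
Let $E_0$ denote expectation given $Z_0$. From $E_0e^{L_S}=1$ we get $E_0L_S=-\frac12\|Ah\|_0^2+O(mu^3)$.

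In the norm $\|s''\|_\infty$, the set $\mathcal B$ has an $\varepsilon^3$-net whose log-cardinality is $O(m\log m)$. Bernstein's inequality and a union bound show that, with probability tending to 1, every net point satisfies
$$
\Big|\sum_i\{\Delta_S(x_i,U_i)-E_0\Delta_S\}\Big|
\lesssim n\varepsilon\|\Delta_S\|_0+n\varepsilon^2\|\Delta_S\|_\infty\lesssim nmu^3 .
$$
Lemma A.2, with $\nu$ large, extends this bound to $\mathcal B$. Hence, uniformly on $\mathcal B$,
$$
\log\omega(S)+\sum_iL_S(x_i,U_i)=\sqrt n\,\xi(Ah)-\frac n2\|Ah\|_0^2+O(nmu^3). \tag{A.7}
$$

*Step 2: mass outside $\mathcal B$.* We have $\sup_{s\ne0}|\xi(As)|/\|As\|_0=O_P(\sqrt m)$ and $\xi(AR_0)=O_P(\varepsilon)$. So (A.7) is at least $-Cn\varepsilon^2$ on $\{\|s\|_{\mathcal H}\le\varepsilon\}$. This ball has $\mu_m$-mass at least $e^{-Cm\log m}$, because $\|S_0\|_{\mathcal H}^2=O_P(m)$. With probability tending to 1, therefore,
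$$
\int\omega(S)\prod_ie^{L_S(x_i,U_i)}\,d\mu_m\ge e^{-C'n\varepsilon^2}, \tag{A.8}
$$
where $C'$ does not depend on $K$.

For $\tau_j\in J$, let $V_j=n^{-1}\sum_ix_i(1\{U_i\le\tau_j\}-\tau_j)$. Under $f_{Z_0}$, we have $\max_j|V_j|=O_P(\sqrt{m/n})=o_P(\varepsilon)$. Under $g_S$, the mean of $V_j$ is $-E[c(x)xx^T]s(\tau_j)$. Here $c(x)$ is the average of $g_S(\cdot|x)$ between the two $\tau_j$th quantiles, so it is bounded below.

For $S\notin\mathcal B$ and large $K$, Hoeffding's inequality thus bounds the $g_S$-probability of $\{\max_j|V_j|\le\varepsilon\}$ by $e^{-cK^2n\varepsilon^2}$. Choose $K$ with $cK^2>C'+1$. Fubini's theorem, Markov's inequality and (A.8) show that the posterior mass of $\mathcal B^c$ is $o_P(1)$.

*Step 3: comparison.* By (A.5), the $\mathcal G_m$-mean $\bar s$ of $s$ satisfies $\|\bar s'\|=o_P(\varepsilon)$. The dimension is $O(m)=o(n\varepsilon^2)$. Hence, for a small $c>0$,
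$$
\int e^{cn\|s'\|^2}d\mathcal G_m\le e^{o_P(n\varepsilon^2)} .
$$
On $\mathcal B\cap\{\|s'\|>\varepsilon\}$, the remainder in (A.7) is $o(n\|s'\|^2)$. The $\mathcal G_m$-integral of its exponential over this set is therefore at most $e^{-c'n\varepsilon^2}$ with probability tending to 1. The same bound holds for $\mathcal G_m(\|s'\|>\varepsilon)$.

On $\{\|s'\|\le\varepsilon\}$, the remainder is at most $Cnm\varepsilon^3=o(n\varepsilon^2)$ in absolute value. Normalizing proves the lemma with $r_n=2Cnm\varepsilon^3-\log(1-e^{-c'n\varepsilon^2})$, by (A.6). ∎

When $m+1\ge n^{3/20}$, Lemma A.3 gives all the assertions of the theorems, since $m_2\le n^{19/144}=o(n^{3/20})$. From now on assume $m+1<n^{3/20}$. Choose $d$ so that $d+1$ is a multiple of $m+1$ in $[n^{3/20},2n^{3/20}]$. Applying Lemmas A.3 and A.4 to this finer grid gives
$$
E\|\Pi(B_d|X,Y)-\mathcal G_d\|_{\rm TV}\to0. \tag{A.9}
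$$

### A.4. Proof of Theorem 3.1

We need two further lemmas. The first uses the bubble function argument of finite element analysis; see Verfürth [13]. Put $D(\tau)=E(w^2xx^T)$, with expectation over $x$. This matrix is uniformly positive definite on $J$.

**Lemma A.5.** *For $s\in\mathcal S$,*
$$
\delta^q(c\|s''\|-C\|s'\|)\le\sup_{r\in\mathcal R,\ \|r\|_{\mathcal H}\le1}\langle As,Ar\rangle_0\le C\delta^q\|s''\| .
$$

**Proof.** Since $w''$ is bounded, integration by parts gives
$$
\langle As,Ar\rangle_0=-\int_Js''^TDr+O(\|s'\|\|r\|)=O(\|s''\|\|r\|). \tag{A.10}
$$
Lemma A.1(a) gives the upper bound. For the lower bound take $r=-\phi s''$. On each cell, $\phi$ is a rescaled copy of a fixed nonzero, nonnegative smooth function supported in the interior of the cell. Norm equivalence for polynomials gives $\int\phi\,s''^TDs''\gtrsim\|s''\|^2$, $\|r\|\lesssim\|s''\|$ and $\|r\|_{\mathcal H}\lesssim\delta^{-q}\|s''\|$. ∎

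Let $\psi(h)=\sum_jc_j^Th(\sigma_j)$ be a fixed nonzero functional. Define $\gamma\in H_0^1(J;\mathbb R^p)$ by $\langle A\gamma,Ah\rangle_0=\psi(h)$ for all $h$. Then $\|A\gamma\|_0\asymp1$, and $\gamma$ does not depend on the grid.

**Lemma A.6.** *Under $\mathcal G_m$, the variable $\sqrt n\,\psi(S-Z_0)$ is normal with mean $\xi(A\gamma)+\sqrt n\,b+o_P(1)$ and variance $\|A\gamma\|_0^2+o(1)$, where $b=\psi(PZ_0-Z_0)$. If $n\delta^{2q-1}\to0$, then $b=o_P(n^{-1/2})$. If $n\delta^{2q-1}$ is bounded away from zero, then $|b|\asymp_P\delta^{q-1/2}$.*

**Proof.** Put $v=P\gamma$. We first show that
$$
\|(v-\gamma)'\|^2+n^{-1}\|v\|_{\mathcal H}^2\lesssim1/\ell,\qquad \|v''\|^2\asymp\ell. \tag{A.11}
$$
Let $D_1=E(ww'xx^T)$ and $D_2=E(w'^2xx^T)$. Between the points $\sigma_j$, the function $\gamma$ solves
$$
(D\gamma'+D_1\gamma)'=D_1\gamma'+D_2\gamma .
$$
Thus $\gamma'$ is bounded and piecewise Lipschitz. At $\sigma_j$ it has the jump $-D(\sigma_j)^{-1}c_j$.

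Cut $\gamma$ off smoothly within distance $O(1/\ell)$ of the ends of $J$, which keeps the supremum and the variation of its derivative bounded. Then mollify at scale $1/\ell$. The result $\gamma_\ell\in\mathcal H$ satisfies
$$
\|(\gamma_\ell-\gamma)'\|^2\lesssim1/\ell,\qquad \|\gamma_\ell^{(j)}\|^2\lesssim\ell^{2j-3}\quad(2\le j\le q).
$$
By Lemma A.1(a), its interpolant $s\in\mathcal S$ satisfies the same bounds. As $\ell^{2q-3}\le n/\ell$, the minimizing property of $v$ gives the first part of (A.11). Applying (A.4) to $v-s$ gives $\|v''\|^2\lesssim\ell$.

For the reverse inequality, $e=v'-\gamma'$ has a jump bounded away from zero. On an interval of fixed length on one side of that jump, the one-dimensional Sobolev inequality gives
$$
1\lesssim\|e\|^2+\|e\|(\|v''\|+C).
$$
Since $\|e\|\lesssim\ell^{-1/2}$, this proves (A.11).

The normal equations for $v$ are
$$
\langle Av,As\rangle_0+n^{-1}\langle v,s\rangle_{\mathcal H}=\psi(s),\qquad s\in\mathcal S. \tag{A.12}
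$$
It follows that the mean and variance in the lemma are exactly $\xi(Av)+\sqrt n\,b$ and $\psi(v)$. By (A.11) they have the stated forms.

To evaluate $b$, we remove the dependence of $A$ on $R_0$. Let $Z_1$ interpolate $Z_0$ on a subgrid of width $\asymp\ell^{-1/2}$. Lemma A.1(c) gives
$$
\|(Z_0-Z_1)''\|_\infty=o_P(1/\ell),\qquad \|(Z_0-Z_1)'''\|_\infty=o_P(1).
$$
On the event $\{Z_1\in\mathcal O,\ \|Z_1'''\|_\infty\le2/\kappa\}$, define $A_1,P_1,v_1$ with $Z_1$ in place of $Z_0$. Lemma A.5, (A.11) and (A.12) hold for these objects too.

Put $h=Z_0-PZ_0$ and $t=P_1Z_0-PZ_0$. Subtracting the two sets of normal equations gives
$$
\|A_1t\|_0^2+n^{-1}\|t\|_{\mathcal H}^2=\langle A_1h,A_1t\rangle_0-\langle Ah,At\rangle_0
\lesssim\|(Z_0-Z_1)''\|_\infty\|h'\|\|t'\| .
$$
By (A.5), $\psi(t)=o_P(\ell^{-\alpha-1})=o_P(\delta^{q-1/2}+n^{-1/2})$. Next, $\psi(P_1Z_0)=\langle A_1v_1,A_1Z_0\rangle_0$ and $\psi(Z_0)=\psi(S_0)$. Therefore (A.12) gives
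$$
\psi(P_1Z_0-Z_0)=\langle A_1v_1,A_1R_0\rangle_0-n^{-1}\langle v_1,S_0\rangle_{\mathcal H}. \tag{A.13}
$$

Under $\mu$, the variables $Z_1$, $S_0-Z_1$ and $R_0$ are independent, and $\|Z_1\|_{\mathcal H}=O_P(\ell^{1/4})$. The last term in (A.13) is thus
$$
O_P(n^{-1}\|v_1\|_{\mathcal H}\,\ell^{1/4})=o_P(n^{-1/2}).
$$
Given $Z_1$, the first term on the right is centered normal. Its standard deviation is $\asymp\delta^q\sqrt\ell$, by Lemma A.5 and (A.11).

This proves the first claim about $b$, because $\ell\le m$. If $n\delta^{2q-1}$ is bounded away from zero, then $\ell=m$ eventually and $n^{-1/2}\lesssim\delta^{q-1/2}$. The second claim follows. ∎

We can now prove Theorem 3.1. Note that $n\delta^{2q-1}\asymp(m_1/m)^{2q-1}$. By (A.9) and Lemma A.6 on the finer grid, the Bayes posterior of $\sqrt n\,\psi(S-Z_0)$ merges with $N(\xi(A\gamma),\|A\gamma\|_0^2)$. Passing to subsequences, it suffices to consider three cases.

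*Case 1: $m/m_1\to\infty$.* By Lemmas A.4 and A.6, both posteriors of $\eta$ are asymptotically normal. After scaling by $\sqrt n$, their means and their nonsingular covariances agree up to $o_P(1)$. The distance tends to 0.

*Case 2: $m\asymp m_1$.* The same approximations hold, but the scaled means differ by an amount $\asymp_P1$. The expected distance stays away from 0 and 1.

*Case 3: $m/m_1\to0$.* Now $nb^2\asymp_Pn\delta^{2q-1}\to\infty$ and $r_n=o_P(nb^2)$. By Lemmas A.4 and A.6, the posterior (A.2) gives the set
$$
\{|\psi(S-Z_0)-b|>|b|/2\}
$$
mass at most $2e^{r_n-cnb^2}+o_P(1)=o_P(1)$. Its Bayes posterior mass tends to 1, so the distance tends to 1. Moreover, (A.2) puts mass $1-o_P(1)$ strictly on one side of $\psi(Z_0)$, which proves the coverage statement. ∎

### A.5. Proof of Theorem 3.2

If $m/m_1\to0$, apply Theorem 3.1 to the median. By passing to subsequences we may otherwise assume $n\delta^{2q-1}=O(1)$. By Lemma A.4 and (A.9), it remains to compare $\mathcal G_m$ with the marginal of $\mathcal G_d$ on the coarser grid.

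Write $\mathcal S_d=\mathcal S_m\oplus\mathcal T$, an orthogonal sum in $\mathcal H$, so that $\mathcal R_m=\mathcal T\oplus\mathcal R_d$. Give $\mathcal V=A\mathcal S_d$ the norm $\|\cdot\|_0$. Let
$$
G:(\mathcal S_m,\|\cdot\|_n)\to\mathcal V,\qquad F:(\mathcal T,\|\cdot\|_{\mathcal H})\to\mathcal V
$$
be the restrictions of $\sqrt nA$. Define
$$
\Omega=FF^*,\qquad M=\Omega(I+\Omega)^{-1},\qquad \lambda=n\delta^{2q-2},\qquad \theta_n=\min(1,\lambda)\,\delta\,\ell^{3/2}.
$$
We have $\|G\|_{\rm op}\le1$, and Lemma A.1(a) gives $\|\Omega\|_{\rm op}\lesssim\lambda$. Also
$$
\theta_n\asymp\sqrt m\quad(m\le k),\qquad \theta_n\asymp(m_2/m)^{2q-1}\quad(m\ge k). \tag{A.14}
$$
Below, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Lemma A.7.** *We have $\|MG\|_{\rm op}\lesssim\theta_n/\sqrt\ell$ and $\|MG\|_{\rm HS}\lesssim\theta_n$. If $m=o(d)$, then also $\|MG\|_{\rm HS}\gtrsim\theta_n$.*

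**Proof.** For $m\le k$, the upper bounds follow from $\|MG\|_{\rm op}\le1$. For $m\ge k$, put $r=F^*Gs$. Lemma A.5 gives $\|r\|_{\mathcal H}\lesssim n\delta^q\|s''\|$, so
$$
\|MGs\|_0\le\|Fr\|_0\lesssim n^{3/2}\delta^{2q-1}\|s''\| .
$$
Now apply (A.4).

For the lower bound, take $\asymp\ell$ translates of a B-spline of degree $2q-1$, with disjoint supports in $J$ and knots in the grid at spacing $\lceil m/\ell\rceil\delta$. Multiply them by a fixed unit vector. By scaling, each $s$ in their span satisfies
$$
\|s''\|\asymp\ell\|s'\|,\qquad \|s\|_{\mathcal H}\asymp\ell^{q-1}\|s'\|,\qquad \|s\|_n\asymp\sqrt n\|s'\| .
$$
Use the lower bound of Lemma A.5 on $\mathcal R_m$ and its upper bound on $\mathcal R_d$. Since $\ell\to\infty$ and $m=o(d)$, the element $r=F^*Gs$ satisfies $\|r\|_{\mathcal H}\gtrsim n\delta^q\|s''\|$.

On the other hand, $r$ vanishes on the coarser grid. By (A.10) and Lemma A.1(a),
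$$
\|r\|_{\mathcal H}^2=n\langle As,Ar\rangle_0\lesssim n\delta\|s''\|\|r'\|\lesssim\sqrt n\,\delta\|s''\|\|Fr\|_0 .
$$
Together these give
$$
\|\Omega Gs\|_0=\|Fr\|_0\gtrsim n^{3/2}\delta^{2q-1}\|s''\|\asymp\lambda\delta\ell\|s\|_n .
$$
Thus $\|MGs\|_0\gtrsim\min(1,\lambda)\delta\ell\|s\|_n$ on a subspace of dimension $\asymp\ell$. ∎

Identify the restriction of $\xi$ to $\mathcal V$ with a vector $\xi=n^{-1/2}\sum_iW_i$ in $\mathcal V$, where $W_i$ represents evaluation at $(x_i,U_i)$. Given $Z_0$, the $W_i$ are i.i.d. with mean zero and identity covariance. By Lemma A.1(b), $\|W_i\|_0^2\lesssim d$. Let $\zeta$ be the sum of $\xi$ and the projection of $\sqrt nAZ_0$ on $\mathcal V$.

Then $\mathcal G_m=N(G^*\zeta,I)$. Integrating $\mathcal G_d$ over $\mathcal T$ replaces the noise covariance $I$ by $I+\Omega$, as in [9]. Its marginal therefore has density proportional to
$$
\exp\{\tfrac12\langle\zeta-GS,M(\zeta-GS)\rangle_0\}
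$$
with respect to $\mathcal G_m$. In the coordinate $z=S-G^*\zeta$, this density is proportional to $\exp\{-\langle a,z\rangle_n+\frac12\langle z,Nz\rangle_n\}$, where
$$
N=G^*MG,\qquad T=G^*M(I-GG^*),\qquad a=T\zeta .
$$
Let $t_j\in[0,1)$ be the eigenvalues of $N$, and let $a_j$ be the coordinates of $a$ in an orthonormal eigenbasis. A Gaussian integral shows that the Hellinger affinity $\mathcal A$ of the two laws satisfies
$$
-\log\mathcal A=\sum_j\Big[\frac14\log\Big(1+\frac{t_j^2}{4(1-t_j)}\Big)+\frac{a_j^2}{8(1-t_j)(1-t_j/2)}\Big]. \tag{A.15}
$$
This is at least a constant times $\|N\|_{\rm HS}^2+\|a\|_n^2$. It is at most a constant times the same quantity when $\|N\|_{\rm op}\le1/2$. Since $G^*M=T+NG^*$,
$$
\max(\|T\|_{\rm HS},\|N\|_{\rm HS})\le\|MG\|_{\rm HS}\le\|T\|_{\rm HS}+\|N\|_{\rm HS}. \tag{A.16}
$$
Write $a=T\xi+a_0$, where $a_0$ depends only on $Z_0$.

*Upper bound.* Suppose $m\gtrsim m_2$. Then $\ell=k$ eventually, and $\|N\|_{\rm op}\lesssim\lambda\to0$. We have $E_0\|T\xi\|_n^2=\|T\|_{\rm HS}^2\lesssim\theta_n^2$. By (A.5), Lemma A.7 and $\sqrt n\,k^{-\alpha}=\sqrt k$,
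$$
\|a_0\|_n\le\|MG\|_{\rm op}\sqrt n\,\|A(Z_0-PZ_0)\|_0=O_P(\theta_n).
$$
Hence $-\log\mathcal A=O_P(\theta_n^2)$.

*Lower bound.* Suppose $m\lesssim m_2$, so that $m=o(d)$. Condition on $Z_0$. By Lemma A.7 and (A.16), either $\|N\|_{\rm HS}\gtrsim\theta_n$ or $t:=\|T\|_{\rm HS}\gtrsim\theta_n$. In the second case $\|T\|_{\rm op}^2\lesssim t^2/\ell$, and
$$
\operatorname{Var}_0\|T\xi\|_n^2\le2\|T\|_{\rm op}^2t^2+n^{-1}E_0\|TW_1\|_n^4
\lesssim(1+d/n)\|T\|_{\rm op}^2t^2=o(t^4).
$$
So $\|T\xi\|_n=t(1+o_P(1))$. The component of $T\xi$ along $a_0$ is $O_P(\|T\|_{\rm op})=o_P(t)$. Projecting orthogonally to $a_0$ gives $\|a\|_n\ge t(1-o_P(1))$. In both cases, (A.15) gives $-\log\mathcal A\gtrsim\theta_n^2$ with probability tending to 1.

The total variation distance lies between $1-\mathcal A$ and $(1-\mathcal A^2)^{1/2}$. By (A.14), its expectation tends to 0 if $m/m_2\to\infty$, tends to 1 if $m/m_2\to0$, and stays away from 0 and 1 if $m\asymp m_2$. Passing to subsequences gives both equivalences. ∎

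### A.6. Proof of Theorem 3.3

The preceding proofs cover both versions of (A.2), which gives the first assertion. Suppose that $m_1/m$ is bounded. If $m+1<n^{3/20}$, both versions merge with the same law $\mathcal G_m$ by Lemma A.4. Otherwise both merge with the Bayes posterior by Lemma A.3. ∎
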